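# Exact joint prior distributions of finite Bayesian neural networks

Claude

*Autonomous unpublished manuscript*

## Abstract

For deep nonlinear Bayesian neural networks of finite width, exact function space priors have been available only for a single input and in the absence of biases. Here, we remove both restrictions. For linear, ReLU, and leaky ReLU networks of any depth and any widths, we express the joint prior at any finite set of inputs as a convergent series with closed-form coefficients. Without biases, its terms are built from Meijer $G$-functions. With biases, they are built from confluent hypergeometric functions. We bound the truncation error uniformly in the widths. As consequences, we obtain exact series for the model evidence and, without biases, for all two-input moments. We also show that the output correlation of a bias-free ReLU network of width $n$ converges with depth to a limit that falls short of one by an amount of order $1/n$.

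## 1 Introduction

Inference in a Bayesian neural network (BNN) is governed by the joint prior over its outputs at the training and test inputs. At infinite width, this prior is Gaussian [1, 2]. At finite width, Zavatone-Veth and Pehlevan [3] and Noci et al. [4] computed its one-input marginals for linear and ReLU networks without biases. Their calculations rest on rotational invariance, and the extensions to biases and to several inputs were left open in [3].

The joint prior has since been found for linear networks [5–7]. For deep nonlinear networks, the available descriptions are large-width expansions [8–11]. In recent work of this kind, Nica and Ortmann [11] note that no exact formula is available for a ReLU network at two distinct inputs. Our contributions are the following:

- We derive the joint prior of a finite network at any number of inputs, with or without Gaussian biases, for every positively homogeneous activation function (§3). The inputs need not be distinct or linearly independent, and may outnumber the neurons. For one input and no biases, our series stops at its first term, which is the formula of [3, 4].
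- We use this solution to compute the model evidence and the two-input moments (§4). Without biases, the finite-width covariance kernel is the generating function of an explicit Markov chain on the integers. For ReLU networks, we show that this kernel has a non-degenerate infinite-depth limit at every finite width.

To our knowledge, these are the first exact expressions for the multi-input prior of a deep ReLU network of finite width.

## 2 Preliminaries

We consider a network of depth $d\ge2$ and widths $n_1,\dots,n_d$, evaluated at inputs $\mathbf x^1,\dots,\mathbf x^P$:
$$
\mathbf h_1^a=\sigma_1W_1\mathbf x^a+\beta_1\mathbf b_1,\qquad \mathbf h_\ell^a=\sigma_\ell W_\ell\,\phi(\mathbf h^a_{\ell-1})+\beta_\ell\mathbf b_\ell .
$$
Here $\sigma_\ell>0$ and $\beta_\ell\ge0$. The entries of all $W_\ell$ and $\mathbf b_\ell$ form a standard Gaussian vector $\theta$.

The activation is $\phi(u)=\alpha_+u$ for $u\geq0$ and $\phi(u)=\alpha_-u$ for $u<0$, with $\alpha_\pm$ not both zero. Absorbing a constant into $\sigma_2,\dots,\sigma_d$, we assume that each non-zero slope has modulus at least one. The ReLU has $(\alpha_+,\alpha_-)=(1,0)$.

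The inputs enter through
$$
(s_1^a)^2=\beta_1^2+\sigma_1^2\|\mathbf x^a\|^2,\qquad \rho_{1,ab}=\frac{\beta_1^2+\sigma_1^2\,\mathbf x^a\cdot\mathbf x^b}{s_1^as_1^b},
$$
and we assume $s_1^a>0$. We call the network *bias-free* if $\beta_2=\dots=\beta_d=0$.

**Notation.** We write $[z^j]f$ for a Taylor coefficient, $(\nu)_i$ for the rising factorial, and $\gamma$ for the standard Gaussian density. We set $0^0=1$ and $\mathbb N=\{0,1,\dots\}$. The variable $\chi_r$ has the chi distribution with $r$ degrees of freedom, and $\chi_0=0$. Chi variables in the same formula are independent. Their moments $M(r,v)=\mathbb E\chi_r^v$ are
$$
M(r,v)=2^{v/2}\,\frac{\Gamma((r+v)/2)}{\Gamma(r/2)}\quad(r\ge1),\qquad M(0,v)=0^v .
$$

A *multi-index* $m=(m_{ab})$ assigns an element of $\mathbb N$ to each unordered pair $a\ne b$ of inputs. The symbols $|m|$, $m!$, $\rho^m$, $\binom mk$, and $k\le m$ have their usual meanings. We also put
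$$
m[a]=\sum_{b\ne a}m_{ab},\qquad D^m=\prod_{a<b}(\nabla_a\cdot\nabla_b)^{m_{ab}},
$$
where $\nabla_a$ is the gradient in the vector attached to input $a$.

Finally, let $\hat\phi(\mathbf u)=\phi(\mathbf u)/\|\phi(\mathbf u)\|$, with $\hat\phi(\mathbf u)=0$ if $\phi(\mathbf u)=0$. For $u=(\mathbf u^1,\dots,\mathbf u^P)$, let $\Omega_{ab}(u)=\hat\phi(\mathbf u^a)\cdot\hat\phi(\mathbf u^b)$.

**Coupled copies.** Give each input its own standard Gaussian parameter vector $\theta^a$, with cross-covariance $tI$ between distinct copies. We write $\mathbb E_t$ for the resulting expectation. At $t=0$ the outputs are independent, and at $t=1$ they follow the joint prior.

In law, $\mathbf h_\ell^a=s_\ell^a\mathbf u_\ell^a$ for the following process. Given the earlier layers, the $\mathbf u^a_\ell$ are jointly Gaussian, each is standard, and their cross-covariances are $t\rho_{\ell,ab}I$. For $\ell\ge2$,
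$$
\begin{aligned}
(s_\ell^a)^2&=\beta_\ell^2+\sigma_\ell^2(s^a_{\ell-1})^2\|\phi(\mathbf u^a_{\ell-1})\|^2,\qquad B_\ell^a=\beta_\ell^2/(s_\ell^a)^2,\\
\rho_{\ell,ab}&=\sqrt{B_\ell^aB_\ell^b}+\sqrt{(1-B_\ell^a)(1-B_\ell^b)}\;\Omega_{ab}(u_{\ell-1}),
\end{aligned}\tag{1}
$$
with $B_\ell^a=0$ whenever $\beta_\ell=0$.

The process is well defined because the $\rho_{\ell,ab}$ are inner products of vectors of norm at most one. It has the required conditional covariances because $s_\ell^as_\ell^b\rho_{\ell,ab}=\beta_\ell^2+\sigma_\ell^2\phi(\mathbf h^a_{\ell-1})\cdot\phi(\mathbf h^b_{\ell-1})$.

## 3 Exact joint priors of finite deep networks

Our approach is to compute every Taylor coefficient of the coupled prior at $t=0$, and then to sum the series at $t=1$. The derivations are given in Appendices A–C.

### 3.1 A single hidden layer

We begin by integrating out one layer. Let $\xi_\pm(z)=[1+\alpha_\pm^2(z^{-2}-1)]^{-1/2}$ for $0<z\le1$. Each extends to a power series in $z$. For $j,p\in\mathbb N$, define
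$$
c_{j,p}(z)=\frac12\sum_{i=0}^{\lfloor j/2\rfloor}\frac{(-1)^i\,j!\,M(1,j+p-2i)}{2^i\,i!\,(j-2i)!}\Big[\alpha_+^p\,\xi_+^{\,j+p-2i+1}+(-1)^{j+p}\alpha_-^p\,\xi_-^{\,j+p-2i+1}\Big].\tag{2}
$$
For the ReLU, $\xi_+=z$ and $\xi_-=1$, so these are polynomials. The first few are
$$
c_{0,0}=\frac{1+z}2,\qquad c_{1,0}=\frac{z^2-1}{\sqrt{2\pi}},\qquad c_{0,1}=\frac{z^2}{\sqrt{2\pi}},\qquad c_{1,1}=\frac{z^3}2 .
$$

One neuron is described by the formal power series
$$
g=\sum_{m,k}\frac{\rho^m\omega^k}{m!\,k!}\prod_{a=1}^Pc_{m[a],k[a]}(z_a),
$$
and a layer of width $n$ by its $n$-th power. For multi-indices $m,k$ and $r\in\mathbb N^P$, set
$$
A_n(m,k;r)=\frac{k!}{\prod_aM(r^a,k[a])}\;\Big[\rho^m\omega^k\prod_az_a^{\,r^a+k[a]}\Big]\,g^n ,\tag{3}
$$
with $A_n=0$ if the denominator vanishes. Each $A_n$ is a finite sum of explicit terms.

**Lemma 1.** *For every polynomially bounded measurable $f$,*
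$$
\frac1{m!}\int_{\mathbb R^{nP}} f\big(\|\phi(\mathbf u^1)\|,\dots,\|\phi(\mathbf u^P)\|\big)\,\Omega(u)^k\,D^m\gamma(u)\,du=\sum_{r\in\mathbb N^P}A_n(m,k;r)\,\mathbb Ef(\chi_{r^1},\dots,\chi_{r^P}).
$$
*The coefficients decay geometrically in $r$. For linear and ReLU networks, they vanish unless $r^a\le n+m[a]$ for all $a$.*

Thus, at each order, a nonlinear layer acts as a signed mixture of independent linear layers, with one effective width $r^a$ for each input.

### 3.2 General deep networks

The joint prior is assembled from single-input measures. Fix $s>0$ and non-negative integers $r=(r_1,\dots,r_{d-1})$, $j=(j_2,\dots,j_d)$, and $p=(p_2,\dots,p_d)\le j$. Let
$$
S_1=s,\qquad S_\ell^2=\beta_\ell^2+\sigma_\ell^2S_{\ell-1}^2\chi^2_{r_{\ell-1}},\qquad B_\ell=\beta_\ell^2/S_\ell^2,
$$
again with $B_\ell=0$ if $\beta_\ell=0$. Define the finite measure
$$
\Lambda(s;r,j,p)=\mathbb E\Big[S_d^{\,j_d}\prod_{\ell=2}^dB_\ell^{(j_\ell-p_\ell)/2}(1-B_\ell)^{p_\ell/2}\;\mathcal N(\mathbf 0,S_d^2I_{n_d})\Big].\tag{4}
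$$
We evaluate it in §3.3. The term of order $N$ in our solution is the finite signed measure
$$
\mu_N=\sum_{m,k,r}\frac{\rho_1^{m_1}}{m_d!}\left[\prod_{\ell=2}^d\binom{m_\ell}{k_\ell}A_{n_{\ell-1}}(m_{\ell-1},k_\ell;r_{\ell-1})\right]D^{m_d}\bigotimes_{a=1}^P\Lambda\big(s_1^a;r^a,m[a],k[a]\big).\tag{5}
$$
The sum runs over multi-indices with $|m_1|+\dots+|m_d|=N$ and $k_\ell\le m_\ell$ for $2\le\ell\le d$, and over $r_1,\dots,r_{d-1}\in\mathbb N^P$. In the last factor, $r^a=(r^a_\ell)_{\ell<d}$, $m[a]=(m_\ell[a])_{\ell\ge2}$, and $k[a]=(k_\ell[a])_{\ell\ge2}$. Derivatives are distributional.

For $P\ge3$, the terms must be regrouped before they are summed. For $P\geq2$, let
$$
\eta=\frac1\pi\arccos\frac{P-2}{P-1},\qquad \tilde\mu_N=\sum_{j=0}^N\Big([\tau^N]\tanh^{2j}\big(\eta\operatorname{artanh}\sqrt\tau\big)\Big)\,\mu_j .\tag{6}
$$
The weights in this finite sum do not depend on the network or on the values of the inputs.

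**Theorem 1.** *Let $F_1,\dots,F_P:\mathbb R^{n_d}\to\mathbb C$ be measurable with $|F_a|\le1$. Put $F=F_1\otimes\dots\otimes F_P$ and $Z=\mathbb E\prod_aF_a(\mathbf h_d^a)$.*

1. *If $P=1$, then $Z=\mu_0(F)$.*
2. *If $P=2$, then $Z=\sum_{N\ge0}\mu_N(F)$, and the series converges absolutely.*
3. *For every $P\ge2$, $Z=\sum_{N\ge0}\tilde\mu_N(F)$.*

*Suppose also that $F_a$ is $L_a$-Lipschitz, and let $R_a=L_a\,(d\,\mathbb E\|\mathbf h_d^a\|^2)^{1/2}$. Then the errors made by stopping the series in 2 and 3 after order $N$ are at most*
$$
\frac{R_1R_2}{N+1}\qquad\text{and}\qquad\frac{8\sum_aR_a}{(N+2)^{\eta/2}},\tag{7}
$$
*respectively.*

Complex exponentials $F_a$ give the joint characteristic function, and indicators give the joint distribution function. The theorem therefore determines the joint prior completely. We state it with test functions because this prior need not have a density. The bounds (7) depend on the hidden widths only through the output variance, so they apply equally to narrow and to wide networks.

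The need for (6) is visible already in a single Gaussian unit with $P$ identical inputs. For $F_a(u)=e^{-cu^2/2}$,
$$
\mathbb E_tF=(1+c+c(P-1)t)^{-1/2}(1+c-ct)^{-(P-1)/2}.
$$
If $P\ge3$ and $c>1$, this has a singularity in $|t|<1$, so its Taylor series diverges at $t=1$.

### 3.3 Networks with and without biases

By [3], the density of $\kappa\chi_{r_1}\cdots\chi_{r_{d-1}}\mathbf u$, for standard Gaussian $\mathbf u\in\mathbb R^{n_d}$, is the linear network prior
$$
p_d^{\rm lin}(\mathbf h;\kappa;r_1,\dots,r_{d-1})=\frac{(2^d\pi\kappa^2)^{-n_d/2}}{\prod_{\ell<d}\Gamma(r_\ell/2)}\;G^{d,0}_{0,d}\left(\frac{\|\mathbf h\|^2}{2^d\kappa^2}\,\middle|\,\begin{matrix}-\\0,\frac{r_1-n_d}2,\dots,\frac{r_{d-1}-n_d}2\end{matrix}\right).
$$
Here $G$ is the Meijer $G$-function [12]. We read this as a point mass at zero if some $r_\ell=0$. With $U$ denoting Tricomi's confluent hypergeometric function [12], we also define
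$$
I_\lambda(\nu;v,w)=\lambda^\nu\,\frac{\Gamma(\nu+w)}{\Gamma(\nu)}\,U(\nu+w,\nu-v+1,\lambda)\quad(\nu>0),\qquad I_\lambda(0;v,w)=0^w .
$$

**Proposition 1.** *(a) For a bias-free network, $\Lambda(s;r,j,p)=0$ unless $p=j$. In that case, with $\kappa=s\sigma_2\cdots\sigma_d$,*
$$
\Lambda=\kappa^{j_d}\prod_{\ell=1}^{d-1}M(r_\ell,j_d)\;p_d^{\rm lin}(\,\cdot\,;\kappa;r_1+j_d,\dots,r_{d-1}+j_d).\tag{8}
$$

*(b) Suppose $\beta_2,\dots,\beta_d>0$. Put $\lambda_2=\beta_2^2/(2\sigma_2^2s^2)$, $\lambda_\ell=\beta_\ell^2/(2\sigma_\ell^2\beta_{\ell-1}^2)$ for $\ell\ge3$, and $y=\|\mathbf h\|^2/(2\beta_d^2)$. With $i_1=0$ and $r_d=n_d-j_d$, the density of $\Lambda$ is*
$$
\frac{\beta_d^{\,j_d}e^{-y}}{(2\pi\beta_d^2)^{n_d/2}}\sum_{i_2,\dots,i_d\ge0}\frac{y^{i_d}}{i_d!}\prod_{\ell=2}^{d-1}\frac{(r_\ell/2)_{i_\ell}}{i_\ell!}\prod_{\ell=2}^dI_{\lambda_\ell}\Big(\frac{r_{\ell-1}}2+i_{\ell-1};\frac{r_\ell+j_\ell-p_\ell}2,\frac{p_\ell}2+i_\ell\Big).\tag{9}
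$$
*All terms of this series are non-negative.*

For one input, $g=c_{0,0}$, so the ReLU weights are $A_n=2^{-n}\binom nr$. Equations (5) and (8) then give the binomial mixture of [3, 4], including its atom at zero. Replacing (8) by (9), with $j=p=0$, gives the single-input density of a network with biases.

## 4 Properties of these priors

### 4.1 Model evidence

For bounded likelihoods that factor over examples, the evidence $\mathbb E\prod_ap(\mathbf y^a\,|\,\mathbf h_d^a)$ is a constant multiple of an expectation covered by Theorem 1. The posterior predictive density is the ratio of the evidences with and without the test example. Both are therefore given by exact series.

For Gaussian noise of variance $\varsigma^2$ and positive biases, no further integration is needed. The likelihood convolves each $\Lambda$ with $\mathcal N(\mathbf 0,\varsigma^2I)$. The last-layer weight in (4) equals $\beta_d^{\,j_d-p_d}(\sigma_dS_{d-1}\chi_{r_{d-1}})^{p_d}$. Hence the convolution replaces $\beta_d$ in (9) by $\beta'=(\beta_d^2+\varsigma^2)^{1/2}$ and multiplies the result by $(\beta_d/\beta')^{j_d-p_d}$.

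### 4.2 Moments

We now take $P=2$ and a bias-free network, so that multi-indices are integers. Put $\kappa_a=s_1^a\sigma_2\cdots\sigma_d$. For $v,w\ge0$, define the matrix
$$
\mathsf T_n^{v,w}(k,m)=\sum_{r\in\mathbb N^2}A_n(m,k;r)\,M(r^1,v)\,M(r^2,w).
$$

**Proposition 2.** *For every $k\in\mathbb N$,*
$$
\mathbb E\big[(s_d^1)^v(s_d^2)^w\rho_d^k\big]=\kappa_1^v\kappa_2^w\sum_{m\ge0}\big(\mathsf T^{v,w}_{n_{d-1}}\cdots\mathsf T^{v,w}_{n_1}\big)(k,m)\,\rho_1^m ,\tag{10}
$$
*and all sums converge absolutely. The matrix $\Pi_n=2\,\mathsf T_n^{1,1}/[n(\alpha_+^2+\alpha_-^2)]$ is stochastic.*

The proof is in Appendix D. By Wick's theorem, every joint moment of the two outputs is a finite combination of the quantities (10). For example,
$$
\mathbb E[(h_{d,1}^1)^2(h_{d,1}^2)^2]=\mathbb E[(s_d^1s_d^2)^2(1+2\rho_d^2)].
$$
This gives exact values for the two-input fourth cumulants approximated in [11].

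The correlation of $h^1_{d,1}$ and $h^2_{d,1}$, as a function of $\rho=\rho_1$, is
$$
C_d(\rho)=\sum_{m\ge0}(\Pi_{n_{d-1}}\cdots\Pi_{n_1})(1,m)\,\rho^m .\tag{11}
$$
It is the generating function of a Markov chain on $\mathbb N$, started at $1$ and run from the last hidden layer to the first.

### 4.3 Asymptotic behavior

In an infinitely wide ReLU network, $1-C_d(\rho)\sim9\pi^2/(2d^2)$ for every $\rho<1$ [13]. At finite width, this decay stops.

**Theorem 2.** *Consider bias-free ReLU networks whose hidden layers all have width $n\ge1$. The chain in (11) converges in law to a stationary distribution of $\Pi_n$. For all $\rho\in[-1,1]$, the generating function $C_\infty$ of that distribution satisfies*
$$
|C_d(\rho)-C_\infty(\rho)|\le2\pi(1-\rho)\Big(1-\frac1{\pi n}\Big)^{d-1}
$$
*and*
$$
\frac{1-\rho}{\pi n}\le1-C_\infty(\rho)\le\frac{3\sqrt2\,\pi}n\sqrt{1-\rho}.
$$
*The lower bound also holds for $1-C_d(\rho)$ at every $d\ge2$.*

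The proof is in Appendix E. The infinite-width prediction for $1-C_d$ is thus too small by an unbounded factor once $d\gg\sqrt n$, even when $d/n$ is small. The two hidden representations do become parallel, but their lengths remain imperfectly correlated. This is a statement about second moments, which at very large depth are carried by rare draws of the weights.

## 5 Related work

The closest results are those of [3, 4], which Theorem 1 contains. Coulson and Wells [14] rewrite that prior as a Gaussian scale mixture, and Gürbüzbalaban and Hu [15] study single-input moments of leaky ReLU networks. The exact multi-input results of [5–7] require a linear activation. Large-width expansions [8–11] cover more general activations than ours, but are asymptotic in the width. Inference in deep networks with weak or shaped nonlinearities has also been treated perturbatively [16, 17]. Our series converges at every fixed width.

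Hermite expansions of infinite-width kernels were developed by Daniely et al. [18]. Liang and Tran-Bach [19] identified these kernels with generating functions of branching processes, and (11) is a finite-width counterpart of their result. In a branching process, the state $0$ is absorbing. For $\Pi_n$ it is not, and this is the source of Theorem 2. The decay of the angle between hidden representations at large finite width is studied in [20, 21].

Several of our tools are classical. The expansion of a Gaussian density in its correlations is the Kibble–Slepian formula [22, 23]. Writing a rescaled chi-squared variable as a chi-squared mixture is the method of Robbins and Pitman [24]. The convergence proof combines complex hypercontractivity [25, 26] with a conformal change of variable and the contour of Flajolet and Odlyzko [27].

## 6 Conclusions

We have extended the exact prior of a finite BNN to several inputs, to biases, and to all positively homogeneous activations. The solution has limitations. It is an infinite series, and the number of terms at each order grows quickly with $P$. Our error bound for $P\ge3$ decays slowly, so we do not propose the series as an algorithm for large datasets. Theorem 1 allows any pattern of biases, but we have evaluated (4) only in the two cases of Proposition 1. Sharper rates, and activations that are not homogeneous, remain open.

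# Supplemental Information

## A Derivation of the single-layer formula

Here we prove Lemma 1. Let $u$ be a standard Gaussian scalar and $0<z\le1$. On each half-line,
$$
\mathbb E\big[|u|^qe^{-(z^{-2}-1)\phi(u)^2/2};\ \pm u>0\big]=\tfrac12M(1,q)\,\xi_\pm(z)^{q+1}.
$$
Expanding the Hermite polynomial $\mathrm{He}_j=(-1)^j\gamma^{(j)}/\gamma$ in monomials therefore gives
$$
c_{j,p}(z)=\mathbb E\big[\mathrm{He}_j(u)\,\phi(u)^p\,e^{-(z^{-2}-1)\phi(u)^2/2}\big].\tag{A.1}
$$

Let $\nu$ be the image, under $u\mapsto x=(\|\phi(\mathbf u^a)\|)_a$, of the finite signed measure
$$
\frac1{m!\,k!}\prod_{a<b}\big(\phi(\mathbf u^a)\cdot\phi(\mathbf u^b)\big)^{k_{ab}}\,D^m\gamma(u)\,du .
$$
Apply the multinomial theorem to each power of $\nabla_a\cdot\nabla_b$ and of $\phi(\mathbf u^a)\cdot\phi(\mathbf u^b)$. This produces a sum over decompositions $m=\sum_{i=1}^nm^{(i)}$ and $k=\sum_{i=1}^nk^{(i)}$, with weights $\prod_i1/(m^{(i)}!\,k^{(i)}!)$.

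In each term, the coordinate $u_i^a$ carries $m^{(i)}[a]$ derivatives and $k^{(i)}[a]$ powers of $\phi$. The total number of derivatives is even, so their signs cancel. By (A.1),
$$
\int e^{-\sum_a(z_a^{-2}-1)x_a^2/2}\,\nu(dx)=[\rho^m\omega^k]\,g^n .\tag{A.2}
$$

The right side is a polynomial in the $\xi_\pm(z_a)$. A zero slope gives $\xi=1$. A slope with $|\alpha|\ge1$ gives $\xi=z/\sqrt{\alpha^2-(\alpha^2-1)z^2}$, which is analytic on a disc of radius greater than one. Hence (A.2) equals $\sum_{q\in\mathbb N^P}e_qz^q$, with geometrically decaying $e_q$. Since $\mathbb Ee^{-(z^{-2}-1)\chi_r^2/2}=z^r$, uniqueness of Laplace transforms gives
$$
\nu=\sum_qe_q\,\mathrm{Law}(\chi_{q^1},\dots,\chi_{q^P}).
$$

For $p\ge1$, $c_{j,p}$ is divisible by $z^{p+1}$. Thus, if $k[a]>0$, only terms with $q^a>k[a]$ occur. In that case $\Omega^k$ also vanishes where $x_a=0$. We may therefore multiply $\nu$ by $k!\prod_ax_a^{-k[a]}$ to obtain the measure on the left side of Lemma 1. The identity
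$$
x^{-p}\,\mathrm{Law}(\chi_{r+p})(dx)=\frac{\mathrm{Law}(\chi_r)(dx)}{M(r,p)}\qquad(r\ge1)
$$
then yields the coefficients (3). Their geometric decay justifies integrating a polynomially bounded $f$ term by term.

For linear and ReLU networks, $c_{j,p}$ is a polynomial of degree at most $j+p+1$. This gives $r^a\le n+m[a]$. ∎

## B Derivation of the joint prior

Here we prove Theorem 1.

### B.1 Expansion at weak coupling

On $\mathbb R^{nP}$, $D^m$ is a sum of $n^{|m|}$ partial derivatives of order $2|m|$. Since $\mathbb E|\mathrm{He}_j(u)|\le\sqrt{j!}$,
$$
\|D^m\gamma\|_{L^1}\le n^{|m|}\sqrt{(2|m|)!}\le(2n)^{|m|}|m|!\,.
$$
It follows that
$$
\sum_m\frac{t^{|m|}}{m!}\|D^m\gamma\|_{L^1}\le\sum_{K\ge0}\big(tnP(P-1)\big)^K .
$$

Take $0\le t<1/(P^2\max_\ell n_\ell)$. The conditional density of $u_\ell$ is then
$$
\sum_m\frac{t^{|m|}\rho_\ell^m}{m!}\,D^m\gamma(u_\ell),
$$
because both have Fourier transform $\exp(-\frac12\sum_a\|\mathbf q^a\|^2-t\sum_{a<b}\rho_{\ell,ab}\,\mathbf q^a\cdot\mathbf q^b)$. As $|\rho_{\ell,ab}|\le1$, the product of these series over all layers converges absolutely in $L^1$.

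By (1) and the binomial theorem, for $\ell\ge2$,
$$
\rho_\ell^{m_\ell}=\sum_{k_\ell\le m_\ell}\binom{m_\ell}{k_\ell}\Omega(u_{\ell-1})^{k_\ell}\prod_a(B_\ell^a)^{(m_\ell[a]-k_\ell[a])/2}(1-B_\ell^a)^{k_\ell[a]/2}.
$$
Fix all $m_\ell$ and $k_\ell$. A hidden variable $u_\ell$ now enters only through $\Omega(u_\ell)^{k_{\ell+1}}D^{m_\ell}\gamma(u_\ell)/m_\ell!$ and through a bounded function of the norms $\|\phi(\mathbf u_\ell^a)\|$. Lemma 1 replaces these norms by independent variables $\chi_{r_\ell^a}$, with weight $A_{n_\ell}(m_\ell,k_{\ell+1};r_\ell)$. After this is done in every hidden layer, the scales of different inputs are independent chains of the form used in (4).

In the last layer, the image of $D^{m_d}\gamma(u)\,du$ under $\mathbf u^a\mapsto s_d^a\mathbf u^a$ is
$$
D^{m_d}\bigotimes_a(s_d^a)^{m_d[a]}\,\mathcal N\big(\mathbf 0,(s_d^a)^2I\big).
$$
This follows by taking Fourier transforms, and remains true when some $s_d^a=0$. Its total variation is at most $\|D^{m_d}\gamma\|_{L^1}$, so the sums over $r$ converge in total variation. Averaging over the scales gives (5). Thus, for small $t\geq0$,
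$$
\mathbb E_tF=\sum_{N\ge0}t^N\mu_N(F).\tag{B.1}
$$
For $P=1$, only $N=0$ occurs, which proves part 1.

### B.2 Analytic continuation

Let $J_j$ be the orthogonal projection onto the $j$-th Wiener chaos in $\theta$, and let $T_\zeta=\sum_j\zeta^jJ_j$. We use two published results.

- **Mehler's formula** [28]. For real $\zeta\in[-1,1]$, $T_\zeta G(\theta)=\mathbb E_{\theta'}G(\zeta\theta+\sqrt{1-\zeta^2}\,\theta')$, where $\theta'$ is an independent copy of $\theta$.
- **Complex hypercontractivity** [25, 26]. Let $2\le q<\infty$ and $|\zeta|<1$. If $\left|\arg\frac{1-\zeta}{1+\zeta}\right|\le\arccos(1-2/q)$, then $T_\zeta$ is a contraction on complex $L^q$ of the standard Gaussian measure, in every dimension.

Put $G_a(\theta)=F_a(\mathbf h_d^a)$ and $\Xi(\zeta)=\mathbb E\prod_aT_\zeta G_a$. For real $\zeta$, Mehler's formula gives $\Xi(\zeta)=\mathbb E_{\zeta^2}F$.

If $P=2$, orthogonality and (B.1) give
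$$
\mu_N(F)=\mathbb E[J_NG_1\,J_NG_2].\tag{B.2}
$$
Part 2 follows from Parseval's identity and the Cauchy–Schwarz inequality.

For general $P\geq2$, take $q=2(P-1)\ge P$, so that $\arccos(1-2/q)=\pi\eta$. Consider the lens
$$
\mathcal L=\Big\{\zeta:\Big|\arg\frac{1-\zeta}{1+\zeta}\Big|<\pi\eta\Big\}.
$$
It lies in the unit disc, contains $(-1,1)$, and is symmetric under $\zeta\mapsto-\zeta$.

By hypercontractivity and Hölder's inequality, $|\Xi|\le1$ on $\mathcal L$. Approximating each $G_a$ in $L^q$ by polynomials shows that $\Xi$ is a uniform limit of polynomials on $\mathcal L$, and hence is holomorphic there. It is even, since it is even on $(-1,1)$.

For $v\notin(-\infty,-1]\cup[1,\infty)$, let $\zeta(v)=\tanh(\eta\operatorname{artanh}v)$. This function is odd and satisfies
$$
\frac{1-\zeta}{1+\zeta}=\Big(\frac{1-v}{1+v}\Big)^\eta,\tag{B.3}
$$
so it takes values in $\mathcal L$. Therefore $\Psi(\tau)=\Xi(\zeta(\sqrt\tau))$ is holomorphic and bounded by one on $\mathbb C\setminus[1,\infty)$. By (B.1) and (6), its Taylor coefficients are $\tilde\mu_N(F)$.

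### B.3 Convergence at full coupling

Choose $v=\sqrt\tau$ with $\operatorname{Re}v\ge0$. Then $|(1-v)/(1+v)|\le|1-\tau|$, so (B.3) gives $|1-\zeta|\le2|1-\tau|^\eta$.

Replace the factors $T_\zeta G_a$ in $\Xi$ by $G_a$ one at a time. Use the $L^2$ norm for the difference and the $L^q$ norm for the other $P-1$ factors. This gives
$$
|\Psi(\tau)-Z|\le\sum_a\|T_\zeta G_a-G_a\|_2=\sum_a\Big(\sum_j|1-\zeta^j|^2\|J_jG_a\|_2^2\Big)^{1/2}.\tag{B.4}
$$
Let $\varepsilon(y)$ be the supremum of $|\Psi(\tau)-Z|$ over points of the slit plane with $|1-\tau|\le y$. Then $\varepsilon\le2$. By (B.4) and dominated convergence, $\varepsilon(y)\to0$ as $y\to0$.

Cauchy's formula, on a small circle about the origin, gives
$$
Z-\sum_{j=0}^N\tilde\mu_j(F)=\frac1{2\pi i}\oint\frac{Z-\Psi(\tau)}{(1-\tau)\,\tau^{N+1}}\,d\tau .
$$
Put $\delta=1/(N+2)$. Deform the contour to the circle $|\tau-1|=\delta$ together with two rays approaching the sides of $[1+\delta,\infty)$. There is no contribution from infinity, because the integrand is $O(|\tau|^{-2})$.

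On the circle, $|\tau|^{-N-1}\le e$. On the rays, write $\tau=1+\delta x$ with $x\ge1$, so that $\tau^{N+1}\ge x/2$. Hence
$$
\Big|Z-\sum_{j=0}^N\tilde\mu_j(F)\Big|\le e\,\varepsilon(\delta)+\frac2\pi\int_1^\infty\frac{\varepsilon(\delta x)}{x^2}\,dx .\tag{B.5}
$$
The right side tends to zero by dominated convergence. This proves part 3.

### B.4 Error bounds

We first show that
$$
\sum_jj\,\|J_jG_a\|_2^2\le R_a^2 .\tag{B.6}
$$
Pass the input $\mathbf x^a$ through two networks whose parameters $\theta,\theta'$ have correlation $t\in[0,1)$. Let
$$
V_\ell=\mathbb Eh_{\ell,1}^2,\qquad E_\ell=\mathbb E(h_{\ell,1}-h'_{\ell,1})^2,\qquad K_\ell=\tfrac12\sigma_\ell^2n_{\ell-1}(\alpha_+^2+\alpha_-^2).
$$
Then $V_\ell=\beta_\ell^2+K_\ell V_{\ell-1}$ and $E_1=2(1-t)V_1$. Splitting $\phi$ into its odd and even parts shows that
$$
(\phi(x)-\phi(x'))^2+(\phi(-x)-\phi(-x'))^2\le(\alpha_+^2+\alpha_-^2)(x-x')^2 .
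$$
The law of $(\mathbf h_{\ell-1},\mathbf h'_{\ell-1})$ is invariant under a joint change of sign, so
$$
E_\ell=t\sigma_\ell^2\,\mathbb E\|\phi(\mathbf h_{\ell-1})-\phi(\mathbf h'_{\ell-1})\|^2+2(1-t)V_\ell\le K_\ell E_{\ell-1}+2(1-t)V_\ell .
$$
By induction, $E_d\le2(1-t)\,d\,V_d$. Consequently,
$$
2\sum_j(1-t^j)\|J_jG_a\|_2^2=\mathbb E|G_a(\theta)-G_a(\theta')|^2\le2(1-t)R_a^2 .
$$
Dividing by $2(1-t)$ and letting $t\uparrow1$ proves (B.6).

The first bound in (7) follows from (B.2), (B.6), and the Cauchy–Schwarz inequality.

For the second, $|1-\zeta^j|^2\le2j|1-\zeta|$, so (B.4) gives $\varepsilon(y)\le2y^{\eta/2}\sum_aR_a$. Since $\eta\le1/2$, the right side of (B.5) is at most
$$
2\Big(e+\frac8{3\pi}\Big)\delta^{\eta/2}\sum_aR_a\le8\,\delta^{\eta/2}\sum_aR_a .\qquad∎
$$

## C Derivation of the single-input measures

Here we prove Proposition 1.

**(a)** Every $B_\ell$ vanishes, which forces $p=j$. Moreover, $S_d=\kappa\prod_\ell\chi_{r_\ell}$. Applying
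$$
x^{j_d}\,\mathrm{Law}(\chi_r)(dx)=M(r,j_d)\,\mathrm{Law}(\chi_{r+j_d})(dx)
$$
in each layer gives (8).

**(b)** Put $X_1=\chi^2_{r_1}/2$, and $X_\ell=\chi^2_{r_\ell}/(2B_\ell)$ for $2\le\ell<d$. Then $B_\ell=\lambda_\ell/(\lambda_\ell+X_{\ell-1})$.

Let $\mathrm{Ga}(\nu)$ be the unit-scale gamma law, with $\mathrm{Ga}(0)$ the point mass at zero. Thus $X_1\sim\mathrm{Ga}(r_1/2)$. For $\ell\geq2$, the law of $X_\ell$ given the earlier layers is
$$
\sum_{i\ge0}\frac{(r_\ell/2)_i}{i!}\,B_\ell^{r_\ell/2}(1-B_\ell)^i\;\mathrm{Ga}(r_\ell/2+i).
$$
For $r_\ell>0$, this follows by writing $e^{-B_\ell x}=e^{-x}e^{(1-B_\ell)x}$ in its density and expanding the second factor. For $r_\ell=0$, it is immediate. In the same way,
$$
S_d^{\,j_d}\,\mathcal N(\mathbf h;\mathbf 0,S_d^2I)=\frac{\beta_d^{\,j_d}e^{-y}}{(2\pi\beta_d^2)^{n_d/2}}\sum_{i\ge0}\frac{y^i}{i!}\,B_d^{(n_d-j_d)/2}(1-B_d)^i .
$$

Insert these expansions into (4). All terms are non-negative, so sums and integrals may be exchanged. For fixed $i_2,\dots,i_d$, the integral factors over layers. Each factor has the form $\mathbb E[B^v(1-B)^w]$, with $B=\lambda/(\lambda+X)$, $X\sim\mathrm{Ga}(\nu)$, and the arguments shown in (9).

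For $\nu=0$, this factor is $0^w$. For $\nu>0$, the substitution $X=\lambda x$ gives
$$
\frac{\lambda^\nu}{\Gamma(\nu)}\int_0^\infty e^{-\lambda x}x^{\nu+w-1}(1+x)^{-v-w}\,dx .
$$
This equals $I_\lambda(\nu;v,w)$ by the representation $\Gamma(a)\,U(a,b,\lambda)=\int_0^\infty e^{-\lambda x}x^{a-1}(1+x)^{b-a-1}dx$, valid for $a,\lambda>0$ [12, Eq. 13.4.4]. ∎

## D Derivation of the moments

Here we prove Proposition 2. Fix $k$, and define the tensor-valued function $\Phi_v(\mathbf u)=\|\phi(\mathbf u)\|^v\hat\phi(\mathbf u)^{\otimes k}$ on $\mathbb R^n$. In this appendix and the next, $J_m$ is the chaos projection in $\mathbf u$. For $P=2$,
$$
\frac{D^m\gamma}{m!}=\gamma\sum_{\nu\in\mathbb N^n,\ |\nu|=m}\frac{\mathrm{He}_\nu(\mathbf u^1)\,\mathrm{He}_\nu(\mathbf u^2)}{\nu!}.
$$
Lemma 1 with $f(x)=x_1^vx_2^w$ therefore gives
$$
\mathsf T_n^{v,w}(k,m)=\mathbb E\langle J_m\Phi_v,J_m\Phi_w\rangle .\tag{D.1}
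$$

By the Cauchy–Schwarz inequality, the absolute row sums are at most $(\mathbb E\|\phi(\mathbf u)\|^{2v}\,\mathbb E\|\phi(\mathbf u)\|^{2w})^{1/2}$, uniformly in $k$. For $v=w=1$, the entries are non-negative, and each row sums to $\mathbb E\|\phi(\mathbf u)\|^2=n(\alpha_+^2+\alpha_-^2)/2$. Thus $\Pi_n$ is stochastic.

If $\mathbf u^1$ and $\mathbf u^2$ have correlation $\rho\in[-1,1]$, Mehler's formula and (D.1) give
$$
\mathbb E\big[\|\phi(\mathbf u^1)\|^v\|\phi(\mathbf u^2)\|^w\,\Omega_{12}^k\big]=\sum_m\mathsf T_n^{v,w}(k,m)\,\rho^m .\tag{D.2}
$$
In a bias-free network, (1) reads $s^a_{\ell+1}=\sigma_{\ell+1}s_\ell^a\|\phi(\mathbf u_\ell^a)\|$ and $\rho_{\ell+1}=\Omega_{12}(u_\ell)$. Applying (D.2) to layers $d-1,\dots,1$ in turn proves (10). The bound on the row sums gives absolute convergence. ∎

## E Derivation of the kernel at large depth

Here we prove Theorem 2. Let $f_k(\rho)=\sum_m\Pi_n(k,m)\rho^m$. We need estimates for the first two rows.

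**Row zero.** Put $\Phi(\mathbf u)=\|\phi(\mathbf u)\|$, so that $\nabla\Phi=\hat\phi$ almost everywhere. By (D.1) and Gaussian integration by parts,
$$
\sum_mm\,\Pi_n(0,m)=\frac2n\,\mathbb E\|\nabla\Phi\|^2\le\frac2n,\qquad\Pi_n(0,1)=\frac2n\|\mathbb E\nabla\Phi\|^2=\frac2{n^2}\big(\mathbb E\|\hat\phi\|_1\big)^2 .
$$
Given that $K\ge1$ units are active, $\hat\phi$ is independent of $\Phi\sim\chi_K$. The conditional mean of $\|\hat\phi\|_1$ is thus $K\sqrt{2/\pi}/M(K,1)\ge K\sqrt{2/(\pi n)}$. Since $\mathbb EK=n/2$, we get $\Pi_n(0,1)\ge1/(\pi n)$. Using $0\le1-\rho^m\le m(1-\rho)$, we conclude that
$$
\frac{1-\rho}{\pi n}\le1-f_0(\rho)\le\frac{2(1-\rho)}n .\tag{E.1}
$$

**Row one.** By (D.2), $f_1$ is the arc-cosine kernel [29]:
$$
f_1(\cos\vartheta)=\cos\vartheta+\frac{\sin\vartheta-\vartheta\cos\vartheta}\pi\qquad(0\le\vartheta\le\pi).
$$
As a function of $x=1-\cos\vartheta$, the last term has derivative $\vartheta/\pi\ge\sqrt{2x}/\pi$. Hence
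$$
f_1(\rho)\ge\rho+c\,(1-\rho)^{3/2},\qquad c=\frac{2\sqrt2}{3\pi}.\tag{E.2}
$$

**Recursion in depth.** Define
$$
w_d=\prod_{\ell<d}\frac2n\|\phi(\mathbf u^1_\ell)\|\,\|\phi(\mathbf u^2_\ell)\|,\qquad H_d=\mathbb Ew_d,\qquad\Delta_d=\mathbb E[w_d(1-\rho_d)].
$$
Then $C_d=H_d-\Delta_d$, $H_1=1$, and $\Delta_1=1-\rho$. By (D.2),
$$
H_{d+1}=\mathbb E[w_df_0(\rho_d)],\qquad\Delta_{d+1}=\mathbb E\big[w_d\big(f_0(\rho_d)-f_1(\rho_d)\big)\big].
$$
The first identity and (E.1) give
$$
\frac{\Delta_d}{\pi n}\le H_d-H_{d+1}\le\frac{2\Delta_d}n .\tag{E.3}
$$
In particular, $H_d\le1$, and $H_d$ decreases to a limit $C_\infty$. Jensen's inequality then gives $\mathbb E[w_d(1-\rho_d)^{3/2}]\ge\Delta_d^{3/2}$. With (E.1) and (E.2), this yields
$$
\Delta_{d+1}\le\Big(1-\frac1{\pi n}\Big)\Delta_d-c\,\Delta_d^{3/2}.\tag{E.4}
$$

**The bounds.** By (E.4), $\Delta_d\le(1-\rho)(1-1/(\pi n))^{d-1}$ and $\sum_{\ell\ge d}\Delta_\ell\le\pi n\Delta_d$. Then (E.3) gives $0\le H_d-C_\infty\le2\pi\Delta_d$. Hence $|C_d-C_\infty|\le2\pi\Delta_d$, which is the claimed rate.

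For $d\ge2$, we have $C_d\le H_2\le1-(1-\rho)/(\pi n)$. This is the lower bound on $1-C_d$ and $1-C_\infty$.

For the upper bound, (E.4) implies $\sqrt{\Delta_d}-\sqrt{\Delta_{d+1}}\ge c\Delta_d/2$. Summing over $d$ and using (E.3),
$$
1-C_\infty\le\frac2n\sum_{d\ge1}\Delta_d\le\frac4{cn}\sqrt{1-\rho}=\frac{3\sqrt2\,\pi}n\sqrt{1-\rho}.
$$

Finally, the probability generating functions $C_d$ converge uniformly on $[-1,1]$. Their limit is therefore a probability generating function, and the laws $\Pi_n^{d-1}(1,\cdot)$ converge in total variation. Applying one more step of the chain shows that the limiting law is stationary. ∎
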